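# Cubes Truncated by Many Hyperplanes and Counting Knapsack Solutions with Polylogarithmic Slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $n$-dimensional cube truncated by an arbitrary number $d$ of knapsack constraints, with all weights in $[0,1]$. We give a randomized algorithm, polynomial in $n$, $d$ and $1/\epsilon$, that counts the solutions up to a factor $e^{\pm\epsilon}$ and an additive change of $O(\log^6(nd/\epsilon))$ in each capacity. If all capacities are at least $W$, where $W$ exceeds a constant multiple of $\log^6(nd)$, it estimates the logarithm of the number of solutions with relative error $O(\log^6(nd)/W)$. Unless RP = NP, both guarantees are optimal up to polylogarithmic factors, and weights of both signs would require a change of order $\sqrt n$. We also prove a Brunn–Minkowski inequality for the number of solutions, again with polylogarithmic slack. The main tool is a "Poisson sketch" of the nearly tight constraints.

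## 1 Introduction

Let $A=(a_i^j)$ be a $d\times n$ matrix with entries in $[0,1]$. For a non-negative vector $b=(b^1,\dots,b^d)$, let $\Omega(b)$ be the set of $x\in\{0,1\}^n$ satisfying

$$a^j\cdot x\equiv\sum_{i=1}^n a_i^jx_i\le b^j\qquad\text{for }1\le j\le d.$$

These are the vertices of the cube that survive $d$ cuts whose normals lie in the positive orthant. They are also the solutions of a $d$-dimensional knapsack problem, or packing integer program. Any system with non-negative coefficients takes this form once each row is divided by its largest weight. We write $b+R$ for the vector obtained by adding the number $R$ to every capacity, and we call $W=\min_jb^j$ the *width*.

For fixed $d$, the problem of approximating $|\Omega(b)|$ is well understood. After the mildly exponential algorithm of Dyer et al. [10], Morris and Sinclair [16] proved that nearest neighbor random walk on $\Omega(b)$ mixes in polynomial time, and so obtained a fully polynomial randomized approximation scheme (fpras). Dyer [7] gave an fpras with running time $n^{O(d)}$ by dynamic programming, and deterministic schemes followed [12]. For $d=1$ the running time is now almost linear [5].

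None of these algorithms remains polynomial when $d$ grows. As observed in [16], the walk can need $n^{\Omega(d)}$ steps, and arbitrary systems encode the independent sets of a graph, so there is no fpras unless RP = NP. The spectral gap bounds for general monotone sets [11] are polynomial only for sets of inverse polynomial density. By contrast, the *volume* of a polytope can be approximated however many facets it has [9]. It is therefore natural to ask how far the hyperplanes must be allowed to move before the discrete problem becomes tractable too.

To our knowledge, the best general answer so far comes from entropy maximization (see, e.g., [1]). The largest entropy of a product distribution whose mean satisfies the constraints is an upper bound on $\ln|\Omega(b)|$. Randomized rounding [19] shows that it is accurate to relative error $\tilde O(W^{-1/2})$, which corresponds to moving each hyperplane by about the square root of its capacity. This loss reflects the discrepancy of $A$, and no better rounding can remove it (see section 7).

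In this paper we show that a polylogarithmic displacement suffices, whatever the number of constraints and whatever the discrepancy. In time polynomial in $n$, $d$ and $1/\epsilon$ we compute a number $N$ which, with probability at least $\frac34$, satisfies

$$e^{-\epsilon}|\Omega(b)|\le N\le e^{\epsilon}|\Omega(b+R)|,\qquad R=O\big(\log^6(nd/\epsilon)\big).\tag{1}$$

We also generate a random point of $\Omega(b+R)$ whose entropy is at least $\ln|\Omega(b)|-\epsilon$ (Theorem 6.2). When $W\ge2R$, this gives an estimate of $\ln|\Omega(b)|$, for the unaltered capacities, with relative error $\tilde O(1/W)$ (Corollary 6.3).

These bounds are nearly the best possible (Theorem 7.1). Unless RP = NP, no constant $R$ can be achieved in (1), and neither can relative error $c/W$ for a certain constant $c>0$. Morris and Sinclair singled out the common orthant of the normals as the property on which their theorem depends. It is decisive here as well: with weights in $[-1,1]$, achieving (1) is hard for some $R$ of order $\sqrt n$.

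Behind the algorithm is a geometric fact. For a convex combination $b=\sum_k\lambda_kb_k$ of non-negative capacity vectors, we prove that

$$|\Omega(b+R)|\ \ge\ e^{-\epsilon}\prod_k|\Omega(b_k)|^{\lambda_k}\tag{2}$$

(Theorem 4.3). For volumes this holds with $R=\epsilon=0$, by the Brunn–Minkowski inequality. The known version of that inequality on the cube [17] counts Hamming midpoints, which need not come close to satisfying the averaged constraints.

Our algorithm uses the walk of [16] with the hyperplanes softened. We replace them by an exponential penalty $V$, of the kind familiar from fractional packing [18], and from the state $x$ we do the following:

1. choose an item $i$ uniformly at random;
2. set $x_i=1$ with probability $1/(1+e^{\Delta})$ and $x_i=0$ otherwise, where $\Delta$ is the amount by which including $i$ increases $V$.

We do not prove that this walk mixes rapidly in variation distance. We show that after polynomially many steps its entropy is at least $\ln|\Omega(b)|-\epsilon$, while it lies in $\Omega(b+R)$ with high probability (Theorem 5.2).

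We start from the observation, developed by Liu et al. [14], that a reversible chain quickly becomes stationary under each single update, even if it mixes slowly. To compare such a distribution with any other, we couple the two one item at a time and use the convexity of $V$, as in the transport arguments of Knothe, Marton and Cordero-Erausquin [13, 15, 6]. On the cube this produces an error for each item, because the log-odds of the item differ from its "price," the expected derivative of $V$ in its direction.

The new ingredient is a way of controlling the sum of these errors. We attach to $x$ a random vector, its *Poisson sketch*, which records the nearly tight constraints. A contour integral shows that an item's error is small unless revealing the item gives information about the sketch. The total information in the sketch is governed by the number of nearly tight constraints, and that number also governs the entropy gained by raising the capacities. The error can therefore be paid for by a small displacement. Our use of the chain rule for information resembles correlation rounding [20], and the idea of exploiting a gradient with a short description appears in [3].

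Section 2 sets up the penalty, and section 3 introduces the sketch. In section 4 we analyze the coupling and prove (2). Section 5 treats the walk, section 6 the counting algorithm, and section 7 the lower bounds. We have not tried to optimize any exponents.

## 2 Soft hyperplanes and free energy

All logarithms are natural. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, and $h(p)$ and $\mathrm{kl}(p',p)$ for their values on Bernoulli distributions. Variation distance is denoted $\|\cdot\|$. Pinsker's inequality says that $\mathrm{KL}(\mu\,\|\,\nu)\ge2\|\mu-\nu\|^2$. We put $m_i(\mu)=\mu(x_i=1)$. Running times count arithmetic operations, including exponentials and logarithms.

Fix $\epsilon\in(0,\frac12]$ and set

$$L=2\ln(nd/\epsilon)+L_0,\qquad B=16L,\qquad\delta=B^{-2},\qquad\eta=\frac{\epsilon}{50n},$$

where $L_0$ is a large universal constant. In estimates written in terms of $L$, the constants hidden by $O(\cdot)$ do not depend on $L_0$. We may therefore assume that any error of size $O(ne^{-L})$ is at most $\eta$.

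**Definition 2.1** *A* potential *on $S\subseteq\{1,\dots,n\}$ is a function on $\{0,1\}^S$ of the form*

$$V(x)=\sum_{j=1}^dw_j(x),\qquad w_j(x)=c_j\exp\Big(\delta\sum_{i\in S}a_i^jx_i\Big),\quad c_j>0.$$

*It is* admissible *if $V(0)\le n$.*

Potentials are non-decreasing, and they remain potentials when we rescale them or fix a coordinate. Put $Z(V)=\sum_xe^{-V(x)}$ and $\pi(x)=e^{-V(x)}/Z(V)$. The *free energy* of a distribution $\mu$ is

$$F_V(\mu)=H(\mu)-\mathrm E_\mu V=\ln Z(V)-\mathrm{KL}(\mu\,\|\,\pi).\tag{3}$$

Let $P_i$ be the operation of resampling $x_i$ from $\pi$ given the other coordinates. The *walk for $V$* starts at $0$ and repeatedly applies $P_i$ for a uniformly random $i\in S$.

**Lemma 2.2** *If $V$ is admissible and $\mu\le2^n\pi$ pointwise, then $\mathrm E_\mu[V^2;\,V>e^L]\le e^{-3L}$. This applies to $\pi$, and to the distribution of the walk at any time.*

**Proof:** We have $\pi(x)\le e^{V(0)-V(x)}$, so the expectation is at most $4^ne^n\exp(2L-e^L)$. This is at most $e^{-3L}$, since $e^L\ge3n+5L$. By monotonicity $\pi(0)\ge2^{-n}$. Hence the walk satisfies $\mu\le2^n\pi$ initially, and each step preserves this bound. □

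The potential associated with the capacities $b\ge0$ is

$$V_b(x)=\frac{\epsilon}{8d}\sum_{j=1}^d\exp\big(\delta(a^j\cdot x-b^j)\big).$$

It is at most $\epsilon/8$ on $\Omega(b)$. So it is admissible, and

$$\ln Z(V_b)\ge\ln|\Omega(b)|-\epsilon/8.\tag{4}$$

## 3 Poisson sketches

Fix a potential $V$. The *price* of item $i$ at $x$ is the partial derivative

$$f_i(x)=\delta\sum_ja_i^jw_j(x).$$

**Definition 3.1** *Let $X$ be a random point of $\{0,1\}^S$. Its* Poisson sketch *is the vector $K=(K_1,\dots,K_d)$ whose entries, given $X$, are independent Poisson variables with means $w_j(X)$.*

For an item $i$ and $X\sim\mu$, we define the *statistics of $i$ under $\mu$* as follows:

$$p=m_i(\mu),\qquad g_s=\mathrm E[f_i(X)\mid X_i=s]\quad(s=0,1),$$

$$\tau=\big\|\,\mathrm{law}(K\mid X_i=0)-\mathrm{law}(K\mid X_i=1)\big\|,\qquad J=p(1-p)\tau^2.$$

Any of these that involves conditioning on a null event is taken to be zero.

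Order the items of $S$ by index, and let $J_i$ be the value of $J$ for item $i$ under the random conditional distribution $\mu(\cdot\mid X_{<i})$. Our first lemma bounds the total influence of the items on the sketch.

**Lemma 3.2** *If $\mathrm E_\mu[V^2;\,V>e^L]\le e^{-3L}$, then $\sum_i\mathrm EJ_i\le2L\,\mathrm E_\mu V+e^{-2L}$.*

**Proof:** Condition on $X_{<i}$. By Pinsker's inequality, the mutual information between $X_i$ and $K$ is then at least

$$2p\big((1-p)\tau\big)^2+2(1-p)(p\tau)^2=2J_i.$$

The chain rule gives $2\sum_i\mathrm EJ_i\le I(X;K)$.

Now $I(X;K)\le\mathrm E\,\mathrm{KL}(\mathrm{law}(K\mid X)\,\|\,Q)$ for every distribution $Q$. Let $Q$ have independent Poisson entries of mean $e^{-3L}$. Then

$$I(X;K)\le\mathrm E\sum_j\big(w_j\ln w_j+3Lw_j-w_j+e^{-3L}\big)\le\mathrm E[V\ln V]+3L\,\mathrm EV+e^{-2L}.$$

Finally, $V\ln V\le LV+V^2\mathbf 1[V>e^L]$. □

Call $\mu$ *$i$-stationary* if $\mu P_i=\mu$. Since $V$ is non-decreasing, we then have $0<p\le\frac12$, so the log-odds

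$$\theta=\ln\frac{1-p}{p}$$

are finite and non-negative. The main result of this section compares $\theta$ with the expected prices.

**Theorem 3.3** *If $\mu$ is $i$-stationary and $\theta\le2L$, then*

$$\max\{\theta-g_0,\ g_1-\theta\}\le O(L)\,(\tau+e^{-2L}).$$

**Proof:** Write $x=(s,y)$, where $s=x_i$, and abbreviate $a_i^j$ to $a_j$. Let $\Pr_s$ and $\mathrm E_s$ refer to the pair $(y,K)$ given $X_i=s$. For complex $z$ define

$$V_y(z)=\sum_jw_j(0,y)e^{z\delta a_j},\qquad G_y(z)=\exp\big(\theta z-V_y(z)+V_y(0)\big).$$

Put $f=f(y)=V_y'(0)$. Convexity gives $V_y(t)-V_y(0)\ge tf$ for real $t$. Stationarity therefore gives

$$\Pr\nolimits_1[y]=G_y(1)\Pr\nolimits_0[y]\le e^{\theta-f}\Pr\nolimits_0[y].\tag{5}$$

From the equality in (5) and $G_y(0)=1$ we get

$$\theta-g_0=\mathrm E_0\,G_y'(0),\qquad g_1-\theta=-\mathrm E_0\,G_y'(1).\tag{6}$$

We will express each of these, up to a small error, as the difference between the expectations of one bounded function of $K$ under $\Pr_1$ and $\Pr_0$.

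*Step 1: Discarding high prices.* Call $y$ *good* if $f(y)\le B$, and *bad* otherwise. Let $\varphi=\delta\sum_ja_jK_j$. Given $(s,y)$, we have $\mathrm Ee^{\lambda\varphi}=\exp\sum_jw_j(s,y)(e^{\lambda\delta a_j}-1)$. As $\delta$ is small, it follows that

$$\mathrm E[e^{\lambda\varphi}\mid s,y]\le e^{1.5\lambda f}\quad(0\le\lambda\le1),\qquad\mathrm E[e^{-\varphi}\mid s,y]\le e^{-0.9f}.\tag{7}$$

Taking $\lambda=\frac12$ and using (5), we find $\Pr_1[\varphi>B/2]\le e^{\theta-B/4}\le e^{-2L}$. Since $\varphi$ is a function of $K$, we also have $\Pr_0[\varphi>B/2]\le\tau+e^{-2L}$. On the other hand, if $y$ is bad then by (7) the event $\varphi>B/2$ has conditional probability at least $1-e^{-0.4B}\ge\frac12$. Hence

$$\Pr\nolimits_s[y\text{ is bad}]\le2(\tau+e^{-2L})\qquad(s=0,1).\tag{8}$$

The contribution of the bad $y$ to $\theta-g_0$ in (6) is non-positive. Their contribution to $g_1-\theta$ is at most $\mathrm E_0[2fe^{\theta-f};\,f>B]\le e^{-2L}$. It therefore suffices to bound $|\mathrm E_0[G_y'(\ell);\text{good}]|$ for $\ell=0,1$.

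*Step 2: Writing a derivative as a difference.* Fix $\ell$ and a good $y$. Put $\sigma=-1/B$ if $\ell=0$, and $\sigma=1/B$ if $\ell=1$. The rectangle

$$\sigma\le\mathrm{Re}\,z\le1+\sigma,\qquad|\mathrm{Im}\,z|\le L$$

contains just one pole of $G_y(z)\,\pi^2/\sin^2(\pi z)$, namely $z=\ell$, and the residue there is $G_y'(\ell)$. (In this proof $\pi$ denotes the number.)

On the horizontal sides $z=t\pm\mathrm iL$, the inequality $\cos v\ge1-v^2/2$ gives $\mathrm{Re}\,V_y(z)\ge V_y(0)+tf-\delta L^2f$. Thus

$$\ln|G_y(z)|\le t(\theta-f)+\delta L^2B\le3L.$$

Also $|\sin\pi z|\ge\sinh\pi L$ there, so these sides contribute $O(e^{-3L})$. Write $z_u=\sigma+\mathrm iu$ and $\kappa(u)=\pi/(2\sin^2\pi z_u)$. The residue theorem yields

$$G_y'(\ell)=\int_{-L}^L\big(G_y(1+z_u)-G_y(z_u)\big)\kappa(u)\,du+O(e^{-3L}).\tag{9}$$

Since $|\sin\pi z_u|^2=\sin^2\pi\sigma+\sinh^2\pi u\ge4B^{-2}+\sinh^2\pi u$, we have

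$$\int_{-\infty}^\infty e^{|u|/2}|\kappa(u)|\,du=O(L).\tag{10}$$

*Step 3: Reading the difference from the sketch.* A Poisson variable of mean $w$ has generating function $\rho\mapsto e^{w(\rho-1)}$. Therefore

$$\frac{G_y(s+z)}{G_y(s)}=\mathrm E\Big[e^{\theta z}\prod_j\big(2-e^{z\delta a_j}\big)^{K_j}\ \Big|\ s,y\Big].$$

Define

$$\Psi(K)=\int_{-L}^Le^{\theta z_u}\prod_j\big(2-e^{z_u\delta a_j}\big)^{K_j}\kappa(u)\,du.$$

This function depends on neither $s$ nor $y$. Averaging (9) over the good $y$ and using (5), we obtain

$$\mathrm E_0[G_y'(\ell);\text{good}]=\mathrm E_1[\Psi;\text{good}]-\mathrm E_0[\Psi;\text{good}]+O(e^{-3L}).\tag{11}$$

It remains to bound $\Psi$. For real $t,v$ with $|t|\le\frac12$,

$$|2-e^{t+\mathrm iv}|^2=(2-e^t)^2+4e^t(1-\cos v)\le(1+|t|)^2+4v^2,$$

so $|2-e^{t+\mathrm iv}|\le e^{|t|+2v^2}$. For $|u|\le L$, the product in $\Psi$ consequently has modulus at most

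$$\exp\big(\varphi\,(B^{-1}+2\delta u^2)\big)\le\exp\Big(\frac{\varphi}{B}\Big(1+\frac{|u|}{8}\Big)\Big).$$

Moreover $|e^{\theta z_u}|\le e^{1/8}$. By (10), we have $|\Psi|=O(L)$ when $\varphi\le4B$, and $|\Psi|\le O(L)e^{\varphi/2}$ always. For good $y$, the latter bound and (7) give

$$\mathrm E\big[|\Psi|;\,\varphi>4B\ \big|\ s,y\big]\le O(L)\,e^{-2B+1.5B}=O(Le^{-8L}).$$

Let $\Psi^*=\Psi\cdot\mathbf 1[\varphi\le4B]$. By the last estimate and (8), replacing $\mathrm E_s[\Psi;\text{good}]$ by $\mathrm E_s\Psi^*$ in (11) costs $O(L)(\tau+e^{-2L})$. Finally, $\Psi^*$ is a function of $K$ of modulus $O(L)$, so $|\mathrm E_1\Psi^*-\mathrm E_0\Psi^*|=O(L\tau)$. □

## 4 A good coupling

Given the statistics of an item under $\mu$, define for $p'\in[0,1]$

$$D(p')=h(p')-h(p)-(p'-p)^+g_0+(p-p')^+g_1.$$

This is the entropy gained, less the price paid, when the probability of including the item is changed from $p$ to $p'$. The next lemma shows that little can be gained under stationarity.

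**Lemma 4.1** *If $\mu$ is $i$-stationary, then for every $p'$,*

$$D(p')+\tfrac12\mathrm{kl}(p',p)\le O(L^2J+e^{-L}).$$

**Proof:** Since $h(p')-h(p)=\theta(p'-p)-\mathrm{kl}(p',p)$, the left-hand side equals

$$(p'-p)^+(\theta-g_0)+(p-p')^+(g_1-\theta)-\tfrac12\mathrm{kl}(p',p).\tag{12}$$

The variational formula for relative entropy gives, for real $\lambda$,

$$\lambda(p'-p)-\mathrm{kl}(p',p)\le\ln(1-p+pe^\lambda)-\lambda p\le p(e^\lambda-1-\lambda).\tag{13}$$

In the notation of the previous proof, let $\Delta=V_y(1)-V_y(0)$. Then $f\le\Delta\le V_y'(1)\le e^\delta f$.

Suppose first that $p'\ge p$, and put $\gamma=(\theta-g_0)^+$. Jensen's inequality applied to $e^{-\theta}=\mathrm E_0e^{-\Delta}$ gives $\theta\le e^\delta g_0$, so $\gamma\le\delta\theta$. By (13), the expression (12) is at most $\frac p2(e^{2\gamma}-1-2\gamma)$. If $\theta>2L$, this is at most $e^{-\theta+2\delta\theta}\le e^{-L}$. If $\theta\le2L$, then $\gamma\le1$ and it is $O(p\gamma^2)$.

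Suppose next that $p'<p$, and put $\gamma=(g_1-\theta)^+$. By (13) with $\lambda=-2\gamma$, the expression (12) is at most $p\gamma^2$. It is also at most

$$pg_1=\mathrm E_\mu\frac{V_y'(1)}{1+e^\Delta}\le2\,\mathrm E_\mu\frac{\Delta}{1+e^\Delta}\le2\,\mathrm E_\mu(1+e^\Delta)^{-1/2}\le2\sqrt p,$$

which is at most $2e^{-L}$ if $\theta>2L$.

In both cases it remains only to bound $p\gamma^2$ when $\theta\le2L$. Theorem 3.3 and the inequality $p\tau^2\le2J$ give $p\gamma^2=O(L^2J+e^{-L})$. □

Call $\mu$ *nearly stationary* for $V$ if it is supported on $\{V\le e^L\}$ and $\|\mu-\mu P_i\|\le e^{-2L}$ for every $i\in S$. We can now prove the inequality from which all our positive results follow.

**Theorem 4.2** *There is a universal constant $C\ge1$ such that the following holds with $r=CL^3$. Let $V=\sum_jw_j$ be admissible, let $V'=\sum_je^{s_j}w_j$ for arbitrary reals $s_j$, and let $\nu$ be any distribution on $\{0,1\}^S$.*

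*(a) For $\pi\propto e^{-V}$,*

$$F_{V'}(\nu)+\tfrac12\sum_i\mathrm{kl}\big(m_i(\nu),m_i(\pi)\big)\le\ln Z(V)+\sum_j(r-s_j)\,\mathrm E_\pi w_j+\eta.$$

*(b) For every $\mu$ that is nearly stationary for $V$,*

$$F_{V'}(\nu)\le F_V(\mu)+\sum_j(r-s_j)\,\mathrm E_\mu w_j+\eta.$$

**Proof:** In case (a) put $\mu=\pi$. Let $U_i$, $i\in S$, be independent and uniform on $[0,1]$. Generate $X\sim\mu$ and $X'\sim\nu$ in index order by setting

$$X_i=\mathbf 1[U_i\le p_i],\qquad X_i'=\mathbf 1[U_i\le p_i'],$$

where $p_i=\mu(x_i=1\mid X_{<i})$ and $p_i'=\nu(x_i=1\mid X'_{<i})$. By the chain rule,

$$H(\nu)-H(\mu)=\sum_i\mathrm E\big[h(p_i')-h(p_i)\big].$$

Applying $e^t\ge1+t$ to each term of $V'(X')$ gives

$$V'(X')\ge V(X)+\sum_js_jw_j(X)+\sum_i(X_i'-X_i)f_i(X).$$

Given $U_{\le i}$, the value of $X_i'-X_i$ is determined and $X$ has distribution $\mu(\cdot\mid X_{\le i})$. Hence

$$\mathrm E\big[(X_i'-X_i)f_i(X)\mid U_{<i}\big]=(p_i'-p_i)^+g_0-(p_i-p_i')^+g_1,$$

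where $g_0,g_1$ are the statistics of $i$ under $\mu^{(i)}=\mu(\cdot\mid X_{<i})$. Writing $D_i$ for the corresponding function $D$, we conclude that

$$F_{V'}(\nu)\le F_V(\mu)-\sum_js_j\,\mathrm E_\mu w_j+\sum_i\mathrm ED_i(p_i').\tag{14}$$

In case (a), each $\mu^{(i)}$ is $i$-stationary. Lemmas 4.1, 3.2 and 2.2 give

$$\sum_i\mathrm E\big[D_i(p_i')+\tfrac12\mathrm{kl}(p_i',p_i)\big]\le O(L^3)\,\mathrm E_\mu V+O(ne^{-L}).$$

By joint convexity, $\mathrm E\,\mathrm{kl}(p_i',p_i)\ge\mathrm{kl}(m_i(\nu),m_i(\pi))$. Substituting in (14) proves (a).

In case (b), let $t_i=\|\mu^{(i)}-\mu^{(i)}P_i\|$. Since $P_i$ leaves $x_{<i}$ unchanged, $\mathrm Et_i=\|\mu-\mu P_i\|\le e^{-2L}$. The distribution $\mu^{(i)}P_i$ is $i$-stationary, so Lemma 4.1 applies to it. A continuity estimate (Lemma A.1 in the Appendix) transfers the conclusion to $\mu^{(i)}$:

$$D_i(p_i')\le O\big(L^2J_i+e^{-L}+\sqrt{t_i}+e^Lt_i\big).$$

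Taking expectations and using Lemma 3.2, we get $\sum_i\mathrm ED_i(p_i')\le O(L^3)\,\mathrm E_\mu V+O(ne^{-L})$. With (14) this proves (b). □

From now on $r$ is as in Theorem 4.2, and we put

$$R_1=(r+2L)/\delta=O(L^5).$$

Since $8d/\epsilon\le e^L$, we have

$$e^{-r}V_b(x)>e^L\qquad\text{for all }x\notin\Omega(b+R_1).\tag{15}$$

Our first application is the Brunn–Minkowski inequality.

**Theorem 4.3** *Let $A\in[0,1]^{d\times n}$, and let $b=\sum_k\lambda_kb_k$ be a convex combination of non-negative vectors. Then, with $R_1=O(\log^5(nd/\epsilon))$,*

$$|\Omega(b+R_1)|\ge e^{-\epsilon}\prod_k|\Omega(b_k)|^{\lambda_k}.$$

**Proof:** Apply Theorem 4.2(a) with $V=e^{-r}V_b$, $V'=V_{b_k}$ and $\nu\propto e^{-V'}$. Here $r-s_j=\delta(b_k^j-b^j)$, so by (4),

$$\ln|\Omega(b_k)|-\epsilon/8\le\ln Z(V)+\delta\sum_j(b_k^j-b^j)\,\mathrm E_\pi w_j+\eta.$$

When we average with weights $\lambda_k$, the sum over $j$ vanishes. By (15) and Lemma 2.2, the set $\Omega(b+R_1)$ has $\pi$-probability at least $1-e^{-3L}$. Hence $(1-e^{-3L})Z(V)\le|\Omega(b+R_1)|$, and the theorem follows. □

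## 5 The random walk

Theorem 4.2(b) says that a nearly stationary distribution for $V$ has almost as much free energy as any distribution has for $e^rV$. We now check that the walk does equally well. Put $T_0=\lceil2n^2e^{4L}\rceil$, which is polynomial in $n$, $d$ and $1/\epsilon$.

**Lemma 5.1** *Let $V$ be admissible, and let $\mu_t$ be the distribution of the walk for $V$ at time $t$. Then for all $T\ge T_0$,*

$$F_V(\mu_T)\ge\ln Z(e^rV)-2\eta.$$

**Proof:** For every $\mu$ we have $\mathrm{KL}(\mu\,\|\,\pi)=\mathrm{KL}(\mu\,\|\,\mu P_i)+\mathrm{KL}(\mu P_i\,\|\,\pi)$. By convexity and (3),

$$F_V(\mu_{t+1})-F_V(\mu_t)\ge\frac1n\sum_{i\in S}\mathrm{KL}(\mu_t\,\|\,\mu_tP_i).$$

So the free energy never decreases, and its total increase is at most $\mathrm{KL}(\mu_0\,\|\,\pi)\le n$. For some $t<T$ the sum on the right is therefore at most $n^2/T$. Pinsker's inequality then gives $\|\mu_t-\mu_tP_i\|\le\frac12e^{-2L}$ for all $i$.

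Let $\mu$ be $\mu_t$ conditioned on $\{V\le e^L\}$. By Lemma 2.2, the discarded mass $\xi$ is at most $e^{-3L}$, so $\mu$ is nearly stationary. Since $F_V$ is concave and bounded above by $n$,

$$F_V(\mu_T)\ge F_V(\mu_t)\ge F_V(\mu)-n\xi-\mathrm E_{\mu_t}[V;\,V>e^L]\ge F_V(\mu)-\eta.$$

Now apply Theorem 4.2(b) with every $s_j$ equal to $r$ and $\nu\propto\exp(-e^rV)$. □

**Theorem 5.2** *Let $A\in[0,1]^{d\times n}$ and $b\ge0$. Let $X_T$ be the state of the walk for $e^{-r}V_b$ at any time $T\ge T_0$. Then*

$$H(X_T)\ge\ln|\Omega(b)|-\epsilon\qquad\text{and}\qquad\Pr[X_T\notin\Omega(b+R_1)]\le\epsilon/n.$$

**Proof:** Entropy is at least free energy, so the first claim follows from Lemma 5.1 and (4). The second follows from (15) and Lemma 2.2. □

## 6 Counting

Theorem 5.2 does not yet let us count, because we have no direct way to estimate the entropy of $X_T$. Instead we will generate a point one item at a time, using the walk to choose the probabilities, so that the entropy can be added up as we go. For this we need the walk to have nearly the right marginals on average.

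**Lemma 6.1** *Let $V$ be admissible, let $\pi\propto e^{-V}$, and let $\nu$ be the distribution at time $T_0$ of the walk for $e^{-r}V$. Then*

$$\sum_{i\in S}\mathrm{kl}\big(m_i(\nu),m_i(\pi)\big)\le4r\,\mathrm E_\pi V+6\eta.$$

**Proof:** Lemma 5.1 gives $F_{e^{-r}V}(\nu)\ge\ln Z(V)-2\eta$. Combine this with Theorem 4.2(a), taking every $s_j$ equal to $-r$. □

We will pay for this error by weakening the potential slightly at each step. Start with $S=\{1,\dots,n\}$, $V=V_b$ and $Y=0$. While $|S|>48r$ and $V(0)\le n$, repeat the following:

1. Choose $i\in S$ uniformly at random.
2. Make $\lceil1/\eta\rceil$ independent runs, each of length $T_0$, of the walk for $e^{-r}V$. Let $\hat u$ be the fraction that end with $x_i=1$, and let $u=\min\{\hat u,\frac12\}$.
3. Set $X_i=1$ with probability $u$, and $X_i=0$ otherwise. Add $h(u)$ to $Y$.
4. Fix $x_i=X_i$ in $V$, and multiply $V$ by $1-24r/|S|$. Then remove $i$ from $S$.

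If the loop ends with $V(0)>n$, set the remaining coordinates of $X$ to zero. Otherwise set them by fair coin tosses and add $|S|\ln2$ to $Y$.

**Theorem 6.2** *There is a value $R=O(\log^6(nd/\epsilon))$ for which the following can be done in randomized time polynomial in $n$, $d$ and $1/\epsilon$, given any $A\in[0,1]^{d\times n}$, $b\ge0$ and $\epsilon\in(0,\frac12]$:*

*(a) generate a point $X$ that always lies in $\Omega(b+R)$ and has $H(X)\ge\ln|\Omega(b)|-\epsilon$;*

*(b) compute $N$ such that $e^{-\epsilon}|\Omega(b)|\le N\le e^\epsilon|\Omega(b+R)|$ with probability at least $\frac34$.*

**Proof:** The procedure above runs in polynomial time. We show that $X\in\Omega(b+R)$ and that

$$\ln|\Omega(b)|-\epsilon/2\ \le\ \mathrm EY\ \le\ H(X)\ \le\ \ln|\Omega(b+R)|.\tag{16}$$

This gives (a). Since $0\le Y\le n$, the average of $O(n^2/\epsilon^2)$ independent copies of $Y$ is within $\epsilon/2$ of $\mathrm EY$ with probability at least $\frac34$. Its exponential then gives (b).

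We first locate $X$. One pass through the loop multiplies $V(0)$ by at most $e^\delta$, so $V(0)\le2n$ when the loop ends. At that point $V(0)=\beta V_b(X^\circ)$, where $X^\circ$ consists of the coordinates set so far, padded with zeros, and $\beta$ is the product of the multipliers in step 4. As $1-c\ge e^{-2c}$ for $0\le c\le\frac12$, we have $\beta\ge\exp(-48r\ln n)$. Thus for every $j$,

$$\delta(a^j\cdot X^\circ-b^j)\le\ln(16nd/\epsilon)+48r\ln n=O(L^4).$$

At most $48r$ further items are added after the loop. Hence $X\in\Omega(b+R)$ for some $R=O(L^6)$, which we take to be at least $R_1$. This gives the last inequality in (16).

For the middle inequality, fix in advance all the random seeds $\omega$ used in steps 1 and 2. Given $\omega$, the point $X$ determines, and is determined by, the outcomes of the remaining coin tosses. The variable $Y$ adds up the entropies of these tosses. So $\mathrm EY=H(X\mid\omega)\le H(X)$.

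For the first inequality, we claim that each pass decreases $Y+\ln Z(V)$ by at most $7\eta$ in conditional expectation. Condition on the state $(S,V)$ at the start of a pass, and note that $V$ is admissible. Let $\pi$ and $\nu$ be as in Lemma 6.1, and let $V^{i,s}$ be $V$ with $x_i$ fixed to $s$. For every $u$,

$$h(u)+(1-u)\ln Z(V^{i,0})+u\ln Z(V^{i,1})=\ln Z(V)-\mathrm{kl}\big(u,m_i(\pi)\big).\tag{17}$$

Since $m_i(\pi)\le\frac12$, we have $\mathrm{kl}(u,m_i(\pi))\le\mathrm{kl}(\hat u,m_i(\pi))$. Given $i$, the estimate $\hat u$ has mean $m=m_i(\nu)$, so

$$\mathrm E\,\mathrm{kl}\big(\hat u,m_i(\pi)\big)=\mathrm{kl}\big(m,m_i(\pi)\big)+\mathrm E\,\mathrm{kl}(\hat u,m).$$

The last term is at most $\mathrm{Var}(\hat u)/(m(1-m))\le\eta$. Averaging over $i$ and using Lemma 6.1, we see that the expected loss in (17) is at most

$$\frac{4r}{|S|}\,\mathrm E_\pi V+7\eta.\tag{18}$$

Now consider the multiplier in step 4, and put $c=24r/|S|$. By Jensen's inequality,

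$$\ln Z\big((1-c)V^{i,s}\big)\ge\ln Z(V^{i,s})+c\,\mathrm E_\pi[V\mid x_i=s].$$

Changing $x_i$ from $0$ to $1$ does not increase $\pi(x)$, and multiplies $V(x)$ by at most $e^\delta$. Therefore

$$\mathrm E_\pi V\le3\,\mathrm E_\pi[V;\,x_i=0]\le3\,\mathrm E_\pi[V\mid x_i=0].$$

Since $X_i=0$ with probability at least $\frac12$, the multiplier gains at least $\frac c6\mathrm E_\pi V$ in expectation. This cancels the first term of (18) and proves the claim.

Finally, the amount added to $Y$ after the loop is at least the final value of $\ln Z(V)$. Indeed, $\ln Z(V)\le|S|\ln2-V(0)$, which is negative if $V(0)>n$. Hence, by (4),

$$\mathrm EY\ge\ln Z(V_b)-7n\eta\ge\ln|\Omega(b)|-\epsilon/2.\qquad\square$$

Combining this with the Brunn–Minkowski inequality, we obtain a statement about the original capacities.

**Corollary 6.3** *Let $A\in[0,1]^{d\times n}$, and suppose that the width satisfies $W\ge2R$. In time polynomial in $n$, $d$ and $1/\epsilon$ one can compute $N$ such that, with probability at least $\frac34$,*

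$$(1-2R/W)\ln|\Omega(b)|-2\epsilon\ \le\ \ln N\ \le\ \ln|\Omega(b)|+\epsilon.$$

*One can also generate a point of $\Omega(b)$ whose entropy is at least the left-hand side.*

**Proof:** Put $\lambda=1-2R/W$, so that $\lambda b+R_1\le b-R$. Theorem 4.3, applied to the vectors $b$ and $0$, gives $\ln|\Omega(b-R)|\ge\lambda\ln|\Omega(b)|-\epsilon$. Now apply Theorem 6.2 with capacities $b-R$. □

We may assume $W\le n$, since otherwise $\Omega(b)$ is the whole cube. Also $|\Omega(b)|\ge2$. Taking $\epsilon=1/(2n)$ therefore gives $\ln|\Omega(b)|$ with relative error $O(\log^6(nd)/W)$.

## 7 Lower bounds

We finish by showing how little room there is for improvement. We use three published hardness results. Here "hard" means that there is no randomized polynomial time algorithm unless RP = NP.

* For every $\gamma>0$, it is hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\gamma}$ from those with independence number at most $n^\gamma$ [21].
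* For some $\epsilon_0>0$, it is hard to estimate the logarithm of the number of independent sets with relative error $\epsilon_0$ in graphs of maximum degree 25 [8].
* For some $c_0>0$, it is hard to distinguish systems of $O(n)$ sets on $n$ points with discrepancy zero from those with discrepancy at least $c_0\sqrt n$ [2].

**Theorem 7.1** *There is a constant $c>0$ such that each of the following is hard:*

*(a) achieving the inequalities in (1) with $\epsilon=\frac12$ and any fixed $R$, for weights in $\{0,1\}$;*

*(b) estimating $\ln|\Omega(b)|$ with relative error $c/W$, for weights in $\{0,1\}$, even when $W\ge n^{1-\gamma}$ for any fixed $\gamma>0$;*

*(c) achieving the inequalities in (1) with $\epsilon=\frac12$ and $R=c\sqrt n$, for weights in $\{-1,0,1\}$ and capacities of either sign.*

**Proof:** (a) We adapt the clique construction of Chekuri and Khanna [4]. We may take $R$ to be an integer. Put $k=R+2$ and $\gamma=1/(4k)$. Given a graph on $n$ vertices, impose $\sum_{v\in Q}x_v\le1$ for each $k$-clique $Q$.

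If there is an independent set of size $n^{1-\gamma}$, then $|\Omega(b)|\ge2^{n^{3/4}}$. Suppose instead that the independence number is at most $n^\gamma$. Members of $\Omega(b+R)$ contain no $k$-clique, so by the Erdős–Szekeres bound on Ramsey numbers they have at most $(2n^\gamma)^{k-1}\le\sqrt n$ elements for large $n$. Then $|\Omega(b+R)|\le(n+1)^{\sqrt n}$, and $N$ distinguishes the two cases.

(b) Let $G$ have $m$ vertices, edge set $E$, maximum degree 25, and $I(G)$ independent sets. Let $k$ be a large constant. Take one item for each vertex and $kW$ private items for each edge. If $y_e$ is the number of chosen private items of the edge $e=uv$, impose

$$y_e\le W,\qquad y_e+x_u+x_v\le W+1.$$

This instance has width $W$ and $n\le14kWm$ items. Write $\Sigma_t=\sum_{l\le t}\binom{kW}{l}$ and $\rho=\Sigma_{W-1}/\Sigma_W\le1/(k-1)$. Then

$$|\Omega(b)|=\Sigma_W^{|E|}\sum_{x\in\{0,1\}^m}\rho^{e(x)},$$

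where $e(x)$ is the number of edges spanned by $x$. Every $x$ is an independent set together with at most $e(x)$ further vertices. So the last sum lies between $I(G)$ and $(1+\rho)^mI(G)$.

An estimate of $\ln|\Omega(b)|$ with relative error $c/W$ thus gives $\ln I(G)$ with additive error at most $(14kc+\rho)m$. Since $\ln I(G)\ge(m/26)\ln2$, this is a relative error below $\epsilon_0$ once $k$ is large and $c$ is small. The reduction works for any $W$ polynomial in $m$, and a sufficiently high power of $m$ gives $W\ge n^{1-\gamma}$.

(c) For each set $Q$ of the system, express $\sum_{i\in Q}x_i=|Q|/2$ by two inequalities. If the discrepancy is zero, then $\Omega(b)$ is non-empty and $N>0$. If the discrepancy exceeds $2R$, then $\Omega(b+R)$ is empty and $N=0$. □

**Remark:** The entropy maximization bound can be inaccurate by a relative amount of order $W^{-1/2}$. Take a Hadamard matrix of order $n$ with an all-ones row. For each other row, impose capacity $n/8$ on its $+1$ positions and on its $-1$ positions, with unit weights. The point $(\frac14,\dots,\frac14)$ satisfies these constraints, so the bound is at least $nh(\frac14)$. By Parseval's identity, a vertex with $k$ ones has inner product at least $\sqrt{k(n-k)/n}$, in absolute value, with one of these rows. For large $n$ every solution therefore has $k\le(n-\sqrt n)/4$, and $\ln|\Omega(b)|\le nh(\frac14)-\frac14\sqrt n$. □

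Two questions remain open here. The least achievable slack in (1) is unbounded and, for constant $\epsilon$, at most $O(\log^6(nd))$, but we do not know its true order. We also do not know whether the walk of section 5 mixes in polynomial time in variation distance.

## References

[1] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics* **45** (2010).

[2] M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *Proceedings of SODA*, 2011.

[3] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics* **299** (2016).

[4] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing* **33** (2004).

[5] L. Chen, B. Ma, Y. Mao and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

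[6] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis* **161** (2002).

[7] M. Dyer. Approximate counting by dynamic programming. *Proceedings of STOC*, 2003.

[8] M. Dyer, A. Frieze and M. Jerrum. On counting independent sets in sparse graphs. *SIAM Journal on Computing* **31** (2002).

[9] M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM* **38** (1991).

[10] M. Dyer, A. Frieze, R. Kannan, A. Kapoor, L. Perkovic and U. Vazirani. A mildly exponential time algorithm for approximating the number of solutions to a multidimensional knapsack problem. *Combinatorics, Probability and Computing* **2** (1993).

[11] Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685, 2025.

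[12] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala and E. Vigoda. An FPTAS for #Knapsack and related counting problems. *Proceedings of FOCS*, 2011.

[13] H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal* **4** (1957).

[14] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *Proceedings of FOCS*, 2024.

[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* **32** (1986).

[16] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing* **34** (2004).

[17] Y. Ollivier and C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube, or: what is the Ricci curvature of the discrete hypercube? *SIAM Journal on Discrete Mathematics* **26** (2012).

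[18] S. Plotkin, D. Shmoys and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* **20** (1995).

[19] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* **7** (1987).

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*, 2012.

[21] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* **3** (2007).

## Appendix

We prove the continuity estimate needed for Theorem 4.2(b).

**Lemma A.1** *Let $\mu$ be supported on $\{V\le e^L\}$, and put $\tilde\mu=\mu P_i$ and $t=\|\mu-\tilde\mu\|$. Mark the statistics of $i$ under $\tilde\mu$ with tildes. Then for every $p'\in[0,1]$,*

$$|D(p')-\tilde D(p')|\le2\sqrt t+6e^Lt\qquad\text{and}\qquad|J-\tilde J|\le7t.$$

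**Proof:** We have $|p-\tilde p|\le t$, so $|h(p)-h(\tilde p)|\le h(|p-\tilde p|)\le2\sqrt t$.

Put $M=e^L$. On the supports of both distributions, $0\le f_i\le\delta V\le M$. Since $pg_1=\mathrm E_\mu[x_if_i]$, it follows that

$$p\,|g_1-\tilde g_1|\le|pg_1-\tilde p\tilde g_1|+|p-\tilde p|\,\tilde g_1\le2Mt.$$

As $(p-p')^+\le p$, we get

$$\big|(p-p')^+g_1-(\tilde p-p')^+\tilde g_1\big|\le p\,|g_1-\tilde g_1|+Mt\le3Mt.$$

The term containing $g_0$ is bounded in the same way, with $1-p$ in place of $p$. This proves the first claim.

For the second, put $v=p(1-p)$ and

$$\rho=v\tau=\frac12\sum_{k}\big|\Pr[X_i=1,K=k]-p\Pr[K=k]\big|.$$

The joint distributions of $(X,K)$ under $\mu$ and $\tilde\mu$ are at distance $t$. Hence $|\rho-\tilde\rho|\le3t$ and $|v-\tilde v|\le t$. Now $J=\rho^2/v$, with $J=0$ when $v=0$. This function is continuous on the convex region $0\le\rho\le v$, and its partial derivatives in $\rho$ and $v$ are bounded there in absolute value by $2$ and $1$. Therefore $|J-\tilde J|\le7t$. □
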